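\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\subject}{subject\ to}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Distributed Interior-Point Method with $O(\log^2(1/\epsilon))$ ADMM Iterations for Degenerate Loosely Coupled Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interior-point method can be distributed by computing its search directions with the alternating direction method of multipliers (ADMM). The Newton systems become ill-conditioned as the barrier parameter $\mu$ tends to zero, and the known general bounds on the number of ADMM iterations grow like a power of $1/\mu$. We show that a suitable choice of the penalty parameter removes this growth. If the penalty is swept geometrically down and up again, then $O(\log(1/\mu))$ ADMM iterations per direction and $O(\log^2(1/\epsilon))$ in total suffice for accuracy $\epsilon$, with a problem-dependent constant. This holds for every self-concordant barrier with a semialgebraic gradient. It covers linear, quadratically constrained, second-order cone and semidefinite programs, and needs neither strict complementarity, nondegeneracy nor uniqueness of solutions. The reason is that the barrier Hessian along the central path is equivalent to a diagonal matrix of powers of $\mu$ in one fixed basis. We also determine the rate of ADMM for every constant penalty, and show that the cost of the sweep is optimal for linear systems with this structure.
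\end{abstract}

\section{Introduction}
This paper concerns convex problems
\begin{subequations}\label{eq:orig}
\begin{align}
\minimize_x\quad & f_1(x_{J_1})+\dots+f_N(x_{J_N}),\\
\subject\quad & x_{J_i}\in C_i,\quad i=1,\dots,N,
\end{align}
\end{subequations}
in which agent $i$ knows $f_i$ and $C_i$ and works with the subvector $x_{J_i}$. The coupling is loose when each entry of $x$ is used by only a few agents.

Annergren, Khoshfetrat Pakazad, Hansson and Wahlberg \cite{ann} proposed to solve such problems by an interior-point method whose Newton systems are solved by ADMM \cite{boyd}. Each agent then factorizes one matrix per outer iteration, and an inner iteration costs one back-solve and one exchange with the neighbors. The aim is to obtain the convergence of an interior-point method at the iteration cost of ADMM. Whether this is achieved depends on the total number of ADMM iterations. No bound on this number is given in \cite{ann}, where the convergence rate and the choice of the penalty parameter $\rho$ are left open.

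The difficulty is the conditioning of the Newton systems. For a quadratic with condition number $\kappa$, ADMM with the best constant penalty needs in the worst case on the order of $\sqrt\kappa$ iterations to halve the error \cite{gha,gis}, see also \cite{zha}. For a barrier Hessian, $\kappa$ is typically of order $\mu^{-2}$. In line with this, the ADMM-based interior-point method of \cite{lin} has a bound of $O(\epsilon^{-1}\log(1/\epsilon))$ ADMM iterations. When ADMM is applied directly to a semidefinite program, linear convergence is known under regularity conditions such as nondegeneracy \cite{han} or strict complementarity of the limit \cite{kan}.

The Newton systems can also be solved by methods that terminate finitely. Message passing \cite{pak} requires a clique tree and matrix-valued messages. Conjugate gradients \cite{eng} require network-wide inner products in every iteration, and the termination bound is the number of unknowns. Our question is what the ADMM iteration itself can do.

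Several earlier ideas enter the answer. Geometric parameter cycles go back to alternating direction implicit methods \cite{pea}, whose classical analysis needs commuting matrices \cite{bir}. The matrices here do not commute. Separated scales have been exploited in iterative methods for weighted least squares \cite{bob} and for multiscale objectives \cite{kel}. The asymptotics of barrier Hessians are known under strict complementarity \cite{wri,luo}, and degenerate central paths have been studied with semialgebraic tools in \cite{bas}. Our construction of a fixed basis adapts an argument from the proof of the multiplicative ergodic theorem \cite{rag,rue}.

\subsection*{Contribution}
We keep the consensus ADMM updates of \cite{ann} and change the sequence of penalties. We prove the following.
\begin{itemize}
\item With penalty sweeps and a line search, a path-following method needs $O(\log^2(1/\epsilon))$ ADMM iterations in total whenever the gradient of the barrier is semialgebraic. For barriers that also involve exponentials and logarithms it needs $\epsilon^{-o(1)}$ iterations. No parameter has to be tuned (Theorem \ref{thm:main}).
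\item Along the central path, however degenerate the problem is, the Hessian of such a barrier is equivalent to a diagonal matrix of powers of $\mu$ in a fixed orthonormal basis (Theorem \ref{thm:hess}).
\item The rate of ADMM with a constant penalty is determined up to a constant factor by two eigenvalues. This identifies the best constant penalty, and shows that even the best one can need $\Omega(1/\mu)$ iterations (Theorem \ref{thm:const} and Corollary \ref{cor:const}).
\item For systems with the above structure, sweeps reach relative accuracy $\eta$ in $O(\log\kappa\,\log(1/\eta))$ iterations. No method that propagates its iterates between neighbors can improve on this order (Theorems \ref{thm:sweep} and \ref{thm:lower}).
\end{itemize}
As in linear convergence results based on error bounds, the constant in the total count depends on the problem. We do not bound it in terms of the size of the data.

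\subsection*{Outline}
Section \ref{sec:lcp} states the problem and the assumptions. Section \ref{sec:ipm} describes the outer method and the Hessians it generates. We analyze ADMM in Section \ref{sec:admm} and prove the main result in Section \ref{sec:main}. Section \ref{sec:lower} gives the lower bound and Section \ref{sec:concl} concludes. Three longer proofs are placed in the appendices.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\dist$ for Euclidean distance. For $H\succ0$ we let $\langle u,v\rangle_H=u^THv$ and $\|u\|_H^2=u^THu$, and $\kappa(H)$ is the condition number. Positive definite matrices $H$ and $D$ are \emph{$\Theta$-equivalent} if $\Theta^{-1}D\preceq H\preceq\Theta D$. Their inverses are then $\Theta$-equivalent too. All projectors are orthogonal.

\section{Loosely Coupled Problems}\label{sec:lcp}
We make the objective in \eqref{eq:orig} linear by giving each agent an epigraph variable. Let $w^i$ be the copy of $x_{J_i}$ held by agent $i$, and let $w=(w^1,\dots,w^N)\in\R^q$. The problem takes the form
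\begin{equation}\label{eq:prob}
\minimize\ c^Tw\qquad\subject\ w\in\overline{\cK},\quad w\in w^{(0)}+\cL,
\end{equation}
where $\cK=\cK^1\times\dots\times\cK^N$ and $\cL$ is the subspace on which all copies of each variable agree. Let $P$ be the projector onto $\cL$ and $Q=I-P$. Applying $P$ averages the copies, which takes one round of communication between neighbors. The proofs only use that $\cL$ is a subspace other than $\{0\}$ and $\R^q$.

We assume the following.
\begin{enumerate}
\item[A1] Each $\cK^i$ is open, convex and contains no line, and has a $\nu_i$-self-concordant barrier $F_i$. We put $F(w)=\sum_iF_i(w^i)$ and $\nu=\sum_i\nu_i\geq1$.
\item[A2] The point $w^{(0)}$ lies in $\cK$, and the set of optimal solutions is nonempty and bounded.
\end{enumerate}
The complexity bounds require one of two further assumptions.
\begin{enumerate}
\item[A3] The map $\nabla F$ is semialgebraic.
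\item[A4] The map $\nabla F$ is definable in an o-minimal expansion of the real field.
\end{enumerate}
Assumption A3 holds for the standard barriers of linear, convex quadratic, second-order cone and semidefinite constraints, whose gradients are rational. Assumption A4 is weaker. It also allows formulas containing $\exp$ and $\log$ \cite{dri}, as in the barriers for the exponential and power cones.

\subsubsection*{Remark 1}
\emph{Under Slater's condition, a local equality $A^iw^i=b^i$ can be replaced by a penalty on $\|A^iw^i-b^i\|$. This adds one second-order cone constraint, and is exact when the weight exceeds the norm of an optimal multiplier. In a centralized setting the equalities can instead be included in $\cL$, at the price of one factorization for $P$. This covers semidefinite programs in standard form.}

\section{Interior-Point Methods}\label{sec:ipm}
It is convenient to work with $t=1/\mu$. The central point $w(t)$ minimizes $tc^Tw+F(w)$ over $w^{(0)}+\cL$, and we write $H(t)=\nabla^2F(w(t))$. At a strictly feasible point $w$, the Newton direction $\Delta^\star$ solves
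\begin{equation}\label{eq:newton}
\minimize\ \tfrac12\Delta^TH\Delta+g^T\Delta\qquad\subject\ \Delta\in\cL,
\end{equation}
where $g=tc+\nabla F(w)$ and $H=\nabla^2F(w)$. The matrix $H$ is block diagonal and positive definite. The Newton decrement is $\lambda(w,t)=\|\Delta^\star\|_H$.

Algorithm \ref{alg:ipm} is the usual short-step method with inexact directions. Its starting condition can be reached by damped Newton steps at a cost independent of $\epsilon$.

\begin{algorithm}[ht]
\caption{Inexact Path-Following Method}\label{alg:ipm}
\begin{algorithmic}[1]
\State Given $\epsilon\in(0,1/2)$, $t=1$ and $w=w^{(0)}$ with $\lambda(w,1)\leq1/4$.
\While{$t<2\nu/\epsilon$}
\State Find $\Delta\in\cL$ with $\|\Delta-\Delta^\star\|_H\leq1/50$.
\State Set $w=w+\Delta$ and $t=(1+1/(16\sqrt\nu))\,t$.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:ipm}
Under A1 and A2, every pair $(w,t)$ in Algorithm \ref{alg:ipm} is strictly feasible with $\lambda(w,t)\leq1/4$, and $\nabla^2F(w)$ is $9/4$-equivalent to $H(t)$. The algorithm stops after $O(\sqrt\nu\log(\nu/\epsilon))$ iterations with objective error at most $\epsilon$.
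\end{lemma}
\begin{proof}
We use the following facts from \cite[Ch.~4]{nes}. If $s=\|\Delta\|_H<1$, then $w+\Delta\in\cK$ and $\nabla^2F(w+\Delta)$ is $(1-s)^{-2}$-equivalent to $H$. Moreover $\|\nabla F(w)\|_{H^{-1}}\leq\sqrt\nu$, $\|w-w(t)\|_H\leq\lambda/(1-\lambda)$ when $\lambda<1$, and $w(t)$ has objective error at most $\nu/t$.

If $\lambda(w,t)\leq1/4$, then $s\leq0.27$. Integrating the Hessian bound along the step gives
\[
\lambda(w+\Delta,t)\leq\frac1{1-s}\Big(\frac1{50}+\frac{s^2}{1-s}\Big)<0.17.
\]
After the update of $t$ the decrement is at most $\frac{17}{16}\cdot0.17+\frac1{16}<\frac14$. Hence $\|w-w(t)\|_H\leq1/3$ throughout, which gives the equivalence. The objective error is at most $(\nu+(\sqrt\nu+1/4)/3)/t\leq2\nu/t$.
\end{proof}

\subsection{The Hessian along the Central Path}
ADMM is sensitive to the angles between $\cL$ and the eigenspaces of $H$. These eigenspaces move with $t$, and a nonzero angle may tend to zero. The next theorem allows us to replace them by fixed subspaces. It is proved in Appendix \ref{app:hess}.

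\begin{theorem}\label{thm:hess}
Assume A1, A2 and A4. There are numbers $a_1<\dots<a_r$ and mutually orthogonal projectors $\Pi_1,\dots,\Pi_r$ with sum $I$, all independent of $t$, such that for $t\geq1$
\[
H(t)\ \text{ is $\Theta(t)$-equivalent to }\ \sum_{j=1}^rt^{a_j}\Pi_j,
\]
where $\Theta(t)=O(t^\delta)$ for every $\delta>0$. Under A3, $\Theta(t)$ can be taken constant.
\end{theorem}

The analysis of ADMM uses only the following property of $H$.

\begin{definition}\label{def:graded}
Let $\Theta,\zeta\geq1$. A matrix $H\succ0$ is \emph{$(r,\Theta,\zeta)$-graded} if it is $\Theta$-equivalent to $\sum_{j=1}^rh_j\Pi_j$, where $0<h_1\leq\dots\leq h_r$, the $\Pi_j$ are mutually orthogonal projectors with sum $I$, and the ranges $V_j$ of $\Pi_1+\dots+\Pi_j$ satisfy
\begin{equation}\label{eq:angle}
\dist(a,\cL\cap V_j)\leq\zeta\dist(a,V_j)\quad\text{for all }a\in\cL.
\end{equation}
We put $V_0=\{0\}$, $h_0=0$ and $h_{r+1}=\infty$.
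\end{definition}

Any finite family of subspaces satisfies \eqref{eq:angle} with some $\zeta$. By Lemma \ref{lem:ipm} and Theorem \ref{thm:hess}, all Hessians in Algorithm \ref{alg:ipm} are therefore $(r,\frac94\Theta(t),\zeta)$-graded, with $r$ and $\zeta$ independent of $t$.

Inequality \eqref{eq:angle} implies its dual form
\begin{equation}\label{eq:angle2}
\dist(b,\cL^\perp\cap V_j^\perp)\leq\zeta\dist(b,V_j^\perp)\quad\text{for all }b\in\cL^\perp.
\end{equation}
To see this, let $\Pi$ project onto $V_j$. Then \eqref{eq:angle} says that the positive eigenvalues of $P(I-\Pi)P$ are at least $\zeta^{-2}$, and \eqref{eq:angle2} says the same of $Q\Pi Q$. If $Q\Pi b=sb$ with $0\neq b\in\cL^\perp$ and $0<s<1$, then $a=P\Pi b=\Pi b-sb$ is nonzero and satisfies $P(I-\Pi)a=sa$.

\subsubsection*{Remark 2}
\emph{For a linear objective and constraints $G_j(w)+s_j=0$, the primal-dual matrix of \cite{ann} is $\sum_j\lambda_j\nabla^2G_j+\sum_j(\lambda_j/s_j)\nabla G_j\nabla G_j^T$, with multipliers $\lambda_j$. If all products $\lambda_js_j$ are within a constant factor of $\mu$, it is equivalent to $\mu$ times the Hessian of the logarithmic barrier. Gradedness is preserved under equivalence and scaling, so Section \ref{sec:admm} also applies to these matrices near the central path.}

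\section{Direction Computations Using ADMM}\label{sec:admm}
We split \eqref{eq:newton} into local directions $y\in\R^q$ and a consistent direction $z\in\cL$, with multiplier $v\in\cL^\perp$ for the constraint $y=z$. One ADMM iteration is
\begin{equation}\label{eq:admm}
y^+=(H+\rho I)^{-1}(\rho z-v-g),\qquad z^+=Py^+,\qquad v^+=v+\rho Qy^+.
\end{equation}
We also allow $\rho=0$. After one eigendecomposition of its block of $H$, an agent can carry out its update for any $\rho$ with two matrix-vector products.

After each iteration we have $z=Py$ and $v=-Q(Hy+g)$. Since $P+QH$ is invertible, every initial pair $(z,v)$ is also of this form for a unique $y$. The solution is characterized by $Q\Delta^\star=0$ and $P(H\Delta^\star+g)=0$. The error $e=y-\Delta^\star$ thus evolves as $e^+=E_\rho e$, where $E_\rho=(H+\rho I)^{-1}(\rho P+QH)$. Equivalently,
\begin{equation}\label{eq:err}
\rho P(e-e^+)=PHe^+,\qquad QH(e-e^+)=\rho Qe^+.
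\end{equation}
For $\rho>0$ we combine the dual residual $P(Hy+g)$ and the primal residual $Qy$ into
\[
R_\rho(e)=\rho^{-1/2}PHe+\rho^{1/2}Qe,
\]
which vanishes only for $e=0$. The monotonicity in part (a) below is well known \cite{he}.

\begin{lemma}\label{lem:step}
Let $\rho>0$, $e^+=E_\rho e$ and $\mathcal D=\|R_\rho(e)\|^2-\|R_\rho(e^+)\|^2$.
\begin{enumerate}
\item[(a)] We have $\mathcal D\geq2\|e-e^+\|_H^2$.
\item[(b)] If $H$ is $(r,\Theta,\zeta)$-graded, then for all $j,k\in\{0,\dots,r\}$
\[
\|R_\rho(e^+)\|^2\leq2\zeta^2\Theta\max\Big\{1,\frac\rho{h_{j+1}},\frac{h_k}\rho\Big\}\mathcal D+\Theta\Big(\frac{h_j}\rho+\frac\rho{h_{k+1}}\Big)\|e^+\|_H^2.
\]
The term $h_j/\rho$ can be omitted if $\cL\cap V_j=\{0\}$, and the term $\rho/h_{k+1}$ if $\cL^\perp\cap V_k^\perp=\{0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $d=\rho^{1/2}(e-e^+)$, $f=Hd/\rho$ and $s=\|e-e^+\|_H$. By \eqref{eq:err}, $R_\rho(e^+)=a+b$ with
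\[
a=Pd=\rho^{-1/2}PHe^+,\qquad b=Qf=\rho^{1/2}Qe^+.
\]
Also $R_\rho(e)-R_\rho(e^+)=Pf+Qd$, whose inner product with $a+b$ is $d^Tf=s^2$. Hence
\begin{equation}\label{eq:diss}
\mathcal D=\|Qd\|^2+\|Pf\|^2+2s^2,
\end{equation}
which proves (a).

Since $\|d\|_H^2=\rho s^2$ and $\|f\|_{H^{-1}}^2=s^2/\rho$, gradedness gives
\[
\dist(d,V_j)^2\leq\Theta\frac\rho{h_{j+1}}s^2,\qquad\dist(f,V_k^\perp)^2\leq\Theta\frac{h_k}\rho s^2.
\]
We apply \eqref{eq:angle} to $a=d-Qd$ and \eqref{eq:angle2} to $b=f-Pf$, and get
\begin{align*}
\dist(a,\cL\cap V_j)^2&\leq2\zeta^2\big(\|Qd\|^2+\Theta\rho s^2/h_{j+1}\big),\\
\dist(b,\cL^\perp\cap V_k^\perp)^2&\leq2\zeta^2\big(\|Pf\|^2+\Theta h_ks^2/\rho\big).
\end{align*}
By \eqref{eq:diss}, the sum of these is bounded by the first term in (b). It remains to bound the components of $a$ and $b$ inside the two intersections. For unit vectors $u\in\cL\cap V_j$ and $u'\in\cL^\perp\cap V_k^\perp$, the Cauchy--Schwarz inequality gives
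\[
(a^Tu)^2\leq\frac{\|u\|_H^2}{\rho}\|e^+\|_H^2\leq\frac{\Theta h_j}\rho\|e^+\|_H^2,\qquad
(b^Tu')^2\leq\rho\|u'\|_{H^{-1}}^2\|e^+\|_H^2\leq\frac{\Theta\rho}{h_{k+1}}\|e^+\|_H^2.
\]
A trivial intersection contributes nothing.
\end{proof}

\subsection{Constant Penalty Parameter}
Let $T(\rho)$ be the least number of iterations with penalty $\rho$ that halves $\|R_\rho\|$ from every starting point. Define $\alpha$ and $\beta$ by
\[
\alpha=\min_{a\in\cL,\ \|a\|=1}a^THa,\qquad\frac1\beta=\min_{b\in\cL^\perp,\ \|b\|=1}b^TH^{-1}b.
\]

\begin{theorem}\label{thm:const}
Let $H$ be $(r,\Theta,\zeta)$-graded and $\phi=\max\{1,\rho/\alpha,\beta/\rho\}$. Then
\[
\phi/2\leq T(\rho)\leq\lceil4\zeta^2\Theta^2\phi\rceil.
\]
\end{theorem}
\begin{proof}
Let $j$ be the largest index with $\cL\cap V_j=\{0\}$, and $k$ the smallest with $\cL^\perp\cap V_k^\perp=\{0\}$. A unit vector in $\cL\cap V_{j+1}$ shows that $\alpha\leq\Theta h_{j+1}$, and one in $\cL^\perp\cap V_{k-1}^\perp$ shows that $h_k\leq\Theta\beta$. Lemma \ref{lem:step} gives $\|R_\rho(e^+)\|^2\leq2\zeta^2\Theta^2\phi\,\mathcal D$. So each iteration divides $\|R_\rho\|^2$ by at least $1+1/(2\zeta^2\Theta^2\phi)$, and the upper bound follows.

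Let $e_0,e_1,\dots$ be successive errors. They tend to zero, and by monotonicity $\sum_{s\geq1}\|R_\rho(e_s)\|\leq2T\|R_\rho(e_0)\|$. Summing \eqref{eq:err} gives
\[
\rho^{1/2}\|Pe_0\|\leq2T\|R_\rho(e_0)\|,\qquad\rho^{-1/2}\|QHe_0\|\leq2T\|R_\rho(e_0)\|.
\]
Let $a$ and $b$ attain the minima above, so that $PHa=\alpha a$ and $QH^{-1}b=b/\beta$. The choice $e_0=a$ gives $2T\geq\rho/\alpha$, and $e_0=H^{-1}b$ gives $2T\geq\beta/\rho$. Clearly $T\geq1$.
\end{proof}

Under A1--A3 the two bounds differ by a factor independent of $t$. Up to this factor the best constant penalty is $\sqrt{\alpha\beta}$, and it gives a rate independent of $\mu$ exactly when $\beta/\alpha$ stays bounded. This can fail even for linear programs. Call $v\in\cL^\perp$ an \emph{optimal multiplier} if the solutions of \eqref{eq:prob} minimize $(c+v)^Tw$ over $\overline\cK$.

\begin{corollary}\label{cor:const}
Assume A1 and A2. If neither the solution of \eqref{eq:prob} nor the optimal multiplier is unique, then $\inf_\rho T(\rho)=\Omega(t)$ for $H=H(t)$.
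\end{corollary}
\begin{proof}
Every solution $w^\star$ satisfies $\nabla F(w(t))^T(w^\star-w(t))\geq0$. This implies $\|w^\star-w(t)\|_H\leq\nu+2\sqrt\nu$, see \cite[Ch.~4]{nes}. The difference of two solutions therefore shows that $\alpha=O(1)$.

The unit $H$-ball around $w(t)$ lies in $\overline\cK$. So every optimal multiplier satisfies $\|c+v\|_{H^{-1}}\leq c^T(w(t)-w^\star)\leq\nu/t$, and the difference of two of them shows that $\beta=\Omega(t^2)$. The lower bound in Theorem \ref{thm:const} holds for every $H\succ0$, and $\phi\geq\sqrt{\beta/\alpha}$.
\end{proof}

\subsection{Sweeping the Penalty Parameter}
Slow primal modes need a small penalty, and slow dual modes need a large one. Algorithm \ref{alg:sweep} passes through all scales in both directions. The multiplier $v$ is carried over unchanged when $\rho$ changes.

\begin{algorithm}[ht]
\caption{ADMM Sweep}\label{alg:sweep}
\begin{algorithmic}[1]
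\State Given $H$, $g$ and an integer $m\geq1$. Set $z=0$ and $v=-Qg$.
\State Set $K=\max\{1,\lceil\log_2\kappa(H)\rceil\}$ and $\rho_i=2^i\lambda_{\min}(H)/m$.
\State For $i=K,\dots,1$, perform $m$ iterations \eqref{eq:admm} with $\rho=\rho_i$.
\State Perform one iteration with $\rho=0$, and set $\bar y=y$.
\State For $i=1,\dots,K$, perform $m$ iterations \eqref{eq:admm} with $\rho=\rho_i$.
\State Return $\bar y$ and $p=z$.
\end{algorithmic}
\end{algorithm}

The output $p$ need not be close to $\Delta^\star$. We show that it is a uniformly good descent direction, and that $\bar y$ gives a computable error bound. The main estimate is that Step 5 amplifies the error by a factor independent of $\kappa(H)$. It is proved in Appendix \ref{app:sweep}.

\begin{lemma}\label{lem:up}
Let $H$ be $(r,\Theta,\zeta)$-graded, $m\geq16\zeta^2\Theta$ and $U=E_{\rho_K}^m\cdots E_{\rho_1}^m$. If $PH\bar e=0$, then $\|PU\bar e\|_H\leq3(64\zeta\Theta)^{4r}\|\bar e\|_H$.
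\end{lemma}

\begin{theorem}\label{thm:sweep}
For all $H\succ0$ and $m\geq1$, the output of Algorithm \ref{alg:sweep} satisfies
\begin{equation}\label{eq:ident}
\langle p,\Delta^\star\rangle_H=\|\bar y\|_H^2\geq\|\Delta^\star\|_H^2.
\end{equation}
Let $H$ be $(r,\Theta,\zeta)$-graded, $m\geq16\zeta^2\Theta$ and $\Gamma=4(64\zeta\Theta)^{4r}$. Then $\|\bar y\|_H\leq\Gamma\|\Delta^\star\|_H$ and, if $\Delta^\star\neq0$,
\begin{equation}\label{eq:contr}
\Big\|\Delta^\star-\frac{\|\bar y\|_H^2}{\|p\|_H^2}\,p\Big\|_H^2\leq(1-\Gamma^{-2})\|\Delta^\star\|_H^2.
\end{equation}
\end{theorem}
\begin{proof}
Consider the symmetric bilinear form
\[
B(e,f)=e^T(PHP-QHQ)f=(Pe)^THf-(QHe)^Tf.
\]
For $\rho>0$, $e^+=E_\rho e$ and $f^+=E_\rho f$, the relations \eqref{eq:err} give
\[
B(e,f^+)=B(e^+,f^+)+\rho^{-1}(PHe^+)^TPHf^+-\rho(Qe^+)^TQf^+.
\]
The right-hand side is symmetric in $e$ and $f$. So every $E_\rho$ is self-adjoint with respect to the same form $B$. By continuity this also holds for $E_0=H^{-1}QH$, which is idempotent.

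The sweep starts from $y=0$, that is, from the error $-\Delta^\star$. Step 3 applies $U'=E_{\rho_1}^m\cdots E_{\rho_K}^m$, which satisfies $B(Ue,f)=B(e,U'f)$. Put $\bar e=-E_0U'\Delta^\star$. Then
\[
\bar y=\Delta^\star+\bar e,\qquad p=\Delta^\star+PU\bar e,\qquad PH\bar e=0.
\]
The last relation gives $\|\bar y\|_H^2=\|\Delta^\star\|_H^2+\|\bar e\|_H^2$ and $B(\bar e,\bar e)=-\|\bar e\|_H^2$. Using $\Delta^\star\in\cL$ and $E_0\bar e=\bar e$, we find
\begin{equation}\label{eq:adj}
\langle PU\bar e,\Delta^\star\rangle_H=B(UE_0\bar e,\Delta^\star)=B(\bar e,E_0U'\Delta^\star)=\|\bar e\|_H^2.
\end{equation}
This proves \eqref{eq:ident}.

Let $C=3(64\zeta\Theta)^{4r}$, so that $1+C^2\leq\Gamma^2$. Lemma \ref{lem:up} and \eqref{eq:adj} give $\|\bar e\|_H\leq C\|\Delta^\star\|_H$, and hence $\|\bar y\|_H\leq\Gamma\|\Delta^\star\|_H$. The lemma also gives $\|p\|_H\leq\|\Delta^\star\|_H+C\|\bar e\|_H\leq\Gamma\|\bar y\|_H$. By \eqref{eq:ident}, the left-hand side of \eqref{eq:contr} equals
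\[
\|\Delta^\star\|_H^2-\frac{\|\bar y\|_H^4}{\|p\|_H^2}\leq\|\Delta^\star\|_H^2-\Gamma^{-2}\|\bar y\|_H^2\leq(1-\Gamma^{-2})\|\Delta^\star\|_H^2.\qedhere
\]
\end{proof}

If $\Delta\in\cL$ is an approximate direction, then $\Delta^\star-\Delta$ solves \eqref{eq:newton} with $g$ replaced by $g+H\Delta$. Repeated sweeps with $m=\lceil16\zeta^2\Theta\rceil$ therefore reach relative error $\eta$ in the $H$-norm within
\begin{equation}\label{eq:cost}
O\big(m\Gamma^2K\log(1/\eta)\big)
\end{equation}
ADMM iterations. The factor $m\Gamma^2$ depends only on $r$, $\Theta$ and $\zeta$. The numbers of agents and variables do not enter otherwise.

\section{A Distributed Inexact Interior-Point Method}\label{sec:main}
The agents do not know $\Theta$ and $\zeta$. However, \eqref{eq:ident} holds for every $m$, so they can increase $m$ until the accuracy is certified. This gives Algorithm \ref{alg:dir}.

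\begin{algorithm}[ht]
\caption{Distributed Direction Computation}\label{alg:dir}
\begin{algorithmic}[1]
\State Given $H$ and $g$. Each agent diagonalizes its block of $H$. Set $\Delta=0$.
\For{$m=1,2,\dots$}
\State Compute $\bar y$ and $p$ by Algorithm \ref{alg:sweep} with data $H$, $g+H\Delta$ and $m$.
\State If $\|\bar y\|_H\leq1/50$, return $\Delta$.
\State Set $\Delta=\Delta+(\|\bar y\|_H^2/\|p\|_H^2)\,p$.
\EndFor
\end{algorithmic}
\end{algorithm}

Each agent stores its factorization and a fixed number of local vectors. The only network-wide quantities are the extreme eigenvalues of $H$, needed once per direction, and the sums $\|\bar y\|_H^2$ and $\|p\|_H^2$, needed once per sweep.

\subsection{Convergence Result}
\begin{theorem}\label{thm:main}
Assume A1 and A2, and use Algorithm \ref{alg:dir} in Step 3 of Algorithm \ref{alg:ipm}. The method returns a strictly feasible point with objective error at most $\epsilon$, after $O(\sqrt\nu\log(\nu/\epsilon))$ factorizations per agent.
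\begin{enumerate}
\item[(a)] Under A3 there is a constant $C$, independent of $\epsilon$, such that the method performs at most $C\log(1/\epsilon)$ sweeps and $C\log^2(1/\epsilon)$ ADMM iterations in total.
\item[(b)] Under A4 it performs $O(\epsilon^{-\delta})$ ADMM iterations for every $\delta>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider one call of Algorithm \ref{alg:dir} with an $(r,\Theta,\zeta)$-graded $H$. By \eqref{eq:ident}, a returned direction has the required accuracy. Also by \eqref{eq:ident}, Step 5 is an exact line search, so $\|\Delta^\star-\Delta\|_H$ never increases. Its initial value is at most $1/4$.

Put $m_0=\lceil16\zeta^2\Theta\rceil$ and $M=m_0+\lceil2\Gamma^2\ln(13\Gamma)\rceil$. Inequality \eqref{eq:contr} applies to all sweeps with $m\geq m_0$. At the start of sweep $M$ the error is thus at most $1/(52\Gamma)$, and that sweep gives $\|\bar y\|_H\leq1/52$. Hence the call ends after at most $M$ sweeps and
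\[
\sum_{m=1}^M(2mK+1)\leq3M^2K
\]
ADMM iterations. Every $H\succ0$ is $(1,\sqrt{\kappa(H)},1)$-graded, so every call ends. The first claim now follows from Lemma \ref{lem:ipm}.

Under A4, Theorem \ref{thm:hess} lets us take $r$ and $\zeta$ fixed and $\Theta=\frac94\Theta(t)$. It also gives $K=O(\log(2t))$. The number $M$ is bounded by a fixed polynomial in $\Theta(t)$. So $M$ is bounded under A3, and is $O(t^\delta)$ for every $\delta>0$ under A4. There are $O(\log(1/\epsilon))$ calls, all with $t\leq2\nu/\epsilon$. This proves (a) and (b).
\end{proof}

\section{Other Iterative Solvers}\label{sec:lower}
One might hope to replace the product $\log\kappa\,\log(1/\eta)$ in \eqref{eq:cost} by a sum, using another penalty sequence or another solver. On the class of graded systems this is impossible. The following theorem is proved in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
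For all integers $\ell\geq3$ and $n\geq1$ there is a system \eqref{eq:newton} on a chain of $N=2\ell n$ agents, with two variables each, that has the following properties. The matrix $H$ is $(2,129,4)$-graded, $\kappa(H)=1+4^\ell$, and $g$ vanishes outside agent $1$. Every $\Delta$ that vanishes at agent $N$ satisfies
\[
\|\Delta-\Delta^\star\|_H\geq\exp(-7n)\|\Delta^\star\|_H.
\]
\end{theorem}

Consider any method in which the vectors of an agent with zero right-hand side remain zero until it receives a nonzero vector from a neighbor. Examples are ADMM with arbitrary penalties and over-relaxation, and Krylov methods with block-diagonal preconditioners, when started from zero. Even with free network-wide inner products, such a method needs $N-1$ rounds to get below relative error $\eta=\exp(-7n)$. This is $\Omega(\log\kappa\,\log(1/\eta))$, which matches \eqref{eq:cost}.

The chain depends on $\kappa$ and $\eta$. So the theorem does not say that the total in Theorem \ref{thm:main}(a) is optimal for a fixed optimization problem.

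\section{Conclusion}\label{sec:concl}
We have shown that ADMM can compute all directions of an interior-point method in $O(\log^2(1/\epsilon))$ iterations for every semialgebraic barrier gradient, with no regularity condition at the solution. A constant penalty gives a rate independent of $\mu$ only when $\beta/\alpha$ is bounded, whereas the sweep works regardless of this ratio.

The bounds are asymptotic, and the constant $\Gamma$ is exponential in the number $r$ of scales. We have not tested the method numerically. It remains open whether the dependence on $r$ can be made polynomial, and whether the exponent two can be lowered for a fixed problem.

\appendix

\section{Proof of Theorem \ref{thm:hess}}\label{app:hess}
We first show that $H(t)$ varies slowly and that its eigenvalues behave like powers of $t$. We then show that this forces the eigenspaces to settle quickly. The second part follows the method of \cite{rag,rue}, while keeping track of bounded errors. The letter $C$ denotes constants independent of $t$, $k$ and $l$.

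\subsection{Eigenvalues}
Both $tc+\nabla F(w(t))$ and its derivative $c+H(t)w'(t)$ are orthogonal to $\cL$, and $w'(t)\in\cL$. Hence
\[
t\|w'\|_{H(t)}^2=\nabla F(w(t))^Tw'\leq\sqrt\nu\,\|w'\|_{H(t)}.
\]
By self-concordance of $F$ on $\cK$, it follows that for every nonzero $u\in\R^q$
\begin{equation}\label{eq:slow}
\Big|\frac d{dt}\ln\big(u^TH(t)u\big)\Big|\leq2\|w'\|_{H(t)}\leq\frac{2\sqrt\nu}t.
\end{equation}
In particular, $H(t')$ and $H(t)$ are $4^{\sqrt\nu}$-equivalent for $t\leq t'\leq2t$.

The point $w(t)$ is the unique solution of $P(tc+\nabla F(w))=0$ in $\cK\cap(w^{(0)}+\cL)$. So $w(t)$, $H(t)$ and each ordered eigenvalue $\chi(t)$ of $H(t)$ are semialgebraic under A3, and definable under A4.

We use standard facts on such functions \cite{dri}. A positive semialgebraic function is asymptotic to a positive multiple of $t^a$ for some $a$. A definable function is eventually differentiable and monotone. Under A4, the function $t\chi'(t)/\chi(t)$ is definable, and it is bounded by \eqref{eq:slow} and the Courant--Fischer theorem. It therefore has a finite limit $a$, and $\ln\chi(t)/\ln t\to a$.

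Let $a_1<\dots<a_r$ be the distinct exponents, and group the eigenvalues accordingly. If $r=1$ we are done. Otherwise put $\gamma=\min_j(a_{j+1}-a_j)$. Take $\delta=0$ under A3, and any $\delta\in(0,\gamma/4)$ under A4. For $t\geq1$, the eigenvalues in group $j$ are within a factor $Ct^\delta$ of $t^{a_j}$.

\subsection{Eigenspaces}
For each $k\geq0$ fix an ordered orthonormal eigenbasis of $H(2^k)$, and let $\Pi_j^{(k)}$ project onto the vectors of group $j$. Then $D_k=\sum_j2^{ka_j}\Pi_j^{(k)}$ is $C2^{\delta k}$-equivalent to $H(2^k)$. Hence $D_k$ and $D_{k+1}$ are $C4^{\delta k}$-equivalent. For a unit vector $u$ in the range of $\Pi_j^{(k)}$ we obtain
\[
2^{(k+1)a_i}\|\Pi_i^{(k+1)}u\|^2\leq u^TD_{k+1}u\leq C4^{\delta k}2^{ka_j}.
\]
The same argument applies with the two bases exchanged. With $\sigma=1/2-\delta/\gamma$, the two bounds give
\begin{equation}\label{eq:jump}
\|\Pi_i^{(k+1)}\Pi_j^{(k)}\|\leq C2^{-\sigma k|a_i-a_j|}\quad\text{for }i\neq j.
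\end{equation}

Let $l>k$, and insert $I=\sum_j\Pi_j^{(s)}$ for $k<s<l$ into $\Pi_i^{(l)}\Pi_j^{(k)}$. This gives a sum over index sequences $j=j_k,j_{k+1},\dots,j_l=i$. The norm of each term is at most $\prod_{s=k}^{l-1}\|\Pi_{j_{s+1}}^{(s+1)}\Pi_{j_s}^{(s)}\|$. A factor with $j_{s+1}=j_s$ is at most one. By \eqref{eq:jump}, any other factor is at most
\[
2^{-\sigma k|a_{j_{s+1}}-a_{j_s}|}\cdot C2^{-\sigma\gamma(s-k)}.
\]
The jumps of a sequence have total length at least $|a_i-a_j|$. Summing over all sequences, we get
\begin{equation}\label{eq:long}
\|\Pi_i^{(l)}\Pi_j^{(k)}\|\leq2^{-\sigma k|a_i-a_j|}\prod_{s\geq0}\big(1+rC2^{-\sigma\gamma s}\big)\leq C'2^{-\sigma k|a_i-a_j|}.
\end{equation}
Since
\[
\Pi_j^{(l)}-\Pi_j^{(k)}=\sum_{i\neq j}\big(\Pi_j^{(l)}\Pi_i^{(k)}-\Pi_i^{(l)}\Pi_j^{(k)}\big),
\]
the projectors converge to limits $\Pi_j$. These are mutually orthogonal, sum to $I$ and do not depend on $\delta$. Inequality \eqref{eq:long} holds with $\Pi_i$ in place of $\Pi_i^{(l)}$.

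Put $\bar D_k=\sum_i2^{ka_i}\Pi_i$. For every $u$,
\[
u^T\bar D_ku\leq r\sum_{i,j}2^{ka_i}\|\Pi_i\Pi_j^{(k)}\|^2\|\Pi_j^{(k)}u\|^2\leq C2^{k(1-2\sigma)(a_r-a_1)}\,u^TD_ku,
\]
and the same holds with $D_k$ and $\bar D_k$ exchanged. Using \eqref{eq:slow} between consecutive powers of two, we obtain the theorem with
\[
\Theta(t)\leq Ct^{\delta(1+2(a_r-a_1)/\gamma)}.
\]
The exponent is zero under A3 and arbitrarily small under A4.\qed

\section{Proof of Lemma \ref{lem:up}}\label{app:sweep}
We call the $m$ iterations with penalty $\rho_i$ stage $i$. Let $e_0=\bar e$, let $e_i$ be the error after stage $i$, and put $\rho_0=\lambda_{\min}(H)/m$. Define
\[
Z_i=\sqrt m\,\|R_{\rho_i}(e_i)\|,\qquad W_0=\|\bar e\|_H,\qquad W_i=W_{i-1}+Z_{i-1}.
\]
Since $PH\bar e=0$, we have $Z_0^2=m\rho_0\|Q\bar e\|^2\leq W_0^2$. We show that $W_i+2Z_i$ grows appreciably in only a bounded number of stages.

\subsection{One Stage}
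Doubling $\rho$ at most doubles $\|R_\rho\|^2$. So stage $i$ starts with squared residual at most $2Z_{i-1}^2/m$, and its $m$ decrements $\mathcal D$ sum to at most this number. Lemma \ref{lem:step}(a) has three consequences.
\begin{itemize}
\item We have $Z_i\leq\sqrt2Z_{i-1}$.
\item By the Cauchy--Schwarz inequality, the error moves by at most $Z_{i-1}$ in the $H$-norm during the stage. By induction, all errors in stage $i$ have $H$-norm at most $W_i$.
\item Some iteration of the stage has $\mathcal D\leq2Z_{i-1}^2/m^2$.
\end{itemize}

Put $\tau=16\zeta^2\Theta/m\leq1$. We apply Lemma \ref{lem:step}(b) to the iteration just found. Let $j$ be the largest index with $h_j\leq\tau\rho_i$, and $k$ the largest with $h_k<\rho_i/\tau$. The maximum in the lemma is then at most $1/\tau$. Moreover $h_j/\rho_i+\rho_i/h_{k+1}\leq\tau\omega_i$, where
\[
\omega_i=\sum_{s=1}^r\Big[\psi\Big(\frac{h_s}{\tau\rho_i}\Big)+\psi\Big(\frac{\rho_i}{\tau h_s}\Big)\Big],\qquad
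\psi(x)=\begin{cases}x,&x\leq1,\\0,&x>1.\end{cases}
\]
The residual does not increase in the rest of the stage. Hence
\[
Z_i^2\leq\frac{4\zeta^2\Theta}{\tau m}Z_{i-1}^2+m\tau\Theta\,\omega_iW_i^2=\frac14Z_{i-1}^2+16\zeta^2\Theta^2\omega_iW_i^2.
\]

Put $X_i=W_i+2Z_i$ and $A=8\zeta\Theta$. The last inequality gives $2Z_i\leq Z_{i-1}+A\sqrt{\omega_i}\,W_i$. As $W_i+Z_{i-1}=X_{i-1}$, it follows that $X_i\leq(1+A\sqrt{\omega_i})X_{i-1}$. The bound $Z_i\leq\sqrt2Z_{i-1}$ gives $X_i\leq2X_{i-1}$. Thus
\begin{equation}\label{eq:growth}
X_i\leq\min\{2,1+A\sqrt{\omega_i}\}\,X_{i-1}.
\end{equation}

\subsection{All Stages}
The function $G(x)=\min\{2,1+A\sqrt x\}$ satisfies $G(x+x')\leq G(x)G(x')$. We can therefore treat the $2r$ terms of $\omega_i$ separately. As $i$ varies, the nonzero values of one term form a geometric sequence, and in decreasing order they are bounded by $1,2^{-1},2^{-2},\dots$. One term thus contributes at most
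\[
\prod_{s\geq0}G(2^{-s})\leq2^{\lceil2\log_2A\rceil}\prod_{s\geq0}(1+2^{-s/2})\leq2A^2\cdot31\leq(64\zeta\Theta)^2
\]
to the product of the factors in \eqref{eq:growth}. Since $X_0\leq3W_0$, we get $X_K\leq3(64\zeta\Theta)^{4r}W_0$.

Finally $m\rho_K\geq\lambda_{\max}(H)$, so $\|Qe_K\|_H^2\leq m\rho_K\|Qe_K\|^2\leq Z_K^2$. Hence $\|Pe_K\|_H\leq W_K+Z_K\leq X_K$.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
The variables are $x_0,\dots,x_N$, and agent $i$ holds copies of $x_{i-1}$ and $x_i$. Let $\bar Ex$ be the vector of all copies, so that $\cL$ is the range of $\bar E$. Put
\[
\pi_i=2^{-\dist(i,\,2\ell\mathbb Z)}.
\]
This profile has peaks of height one at the multiples of $2\ell$, and troughs of height $2^{-\ell}$ between them. Let $u_i$ be a unit vector supported on agent $i$ and orthogonal to $(\pi_{i-1},\pi_i)$. Let $S$ have the orthonormal columns $u_1,\dots,u_N$, and define
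\[
H=I+4^\ell SS^T.
\]
Then $\kappa(H)=1+4^\ell$. The vector $g$ equals $-1$ at the single copy of $x_0$ and is zero elsewhere.

\subsection{Gradedness}
For $j=0,\dots,n$, let segment $j$ consist of the indices $i\in\{0,\dots,N\}$ with $-\ell<i-2\ell j\leq\ell$. Let $b_j\in\cL$ be obtained by restricting $\pi$ to segment $j$ and applying $\bar E$. The $b_j$ are mutually orthogonal and have norm at least one. Let $Y$ be their span and $P_Y$ the projector onto $Y$.

The vector $S^Tb_j$ is nonzero only at the at most two agents that join segment $j$ to another segment. Its entries there are at most $2\cdot2^{-\ell}$ in absolute value. Each such agent meets two segments, so $\|S^TP_Y\|\leq4\cdot2^{-\ell}\leq1/2$.

Put $\tilde S=(I-P_Y)S$ and $V_1=\ker\tilde S^T$, which contains $Y$. The singular values of $\tilde S$ lie in $[1/2,1]$. Hence for every $w$
\[
\tfrac12\dist(w,V_1)\leq\|\tilde S^Tw\|\leq\dist(w,V_1),\qquad2^\ell\|S^Tw-\tilde S^Tw\|\leq4\|w\|.
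\]
It follows that $w^THw$ is within a factor $129$ of $\|w\|^2+4^\ell\dist(w,V_1)^2$. This is the equivalence in Definition \ref{def:graded}, with $h_1=1$ and $h_2=1+4^\ell$.

To verify \eqref{eq:angle}, let $a=\bar Ex$ and write $a-\sum_jx_{2\ell j}b_j=\bar Ex'$. Then $x'$ vanishes at the peaks. Moving away from a peak within a segment, across agent $i$, we have
\[
x'_{\rm next}=\tfrac12x'_{\rm previous}\pm\tfrac{\sqrt5}2\,u_i^Ta.
\]
Thus $\|x'\|\leq\sqrt5\|S^Ta\|$ and $\dist(a,Y)\leq\sqrt2\|x'\|\leq4\|S^Ta\|$. Applying this to $(I-P_Y)a\in\cL$ gives
\[
\dist(a,\cL\cap V_1)\leq\dist(a,Y)\leq4\|\tilde S^Ta\|\leq4\dist(a,V_1).
\]

\subsection{Decay of the Newton Direction}
With $x_i=\pi_i\xi_i$ we have
\[
\|\bar Ex\|_H^2=\sum_{i=0}^Nm_i\xi_i^2+\sum_{i=1}^N\frac{(\xi_{i-1}-\xi_i)^2}{\theta_i},\qquad
\theta_i=\frac54\cdot\frac{4^{-\ell}}{\min\{\pi_{i-1},\pi_i\}^2},
\]
where $m_0=m_N=1$ and $m_i=2\pi_i^2$ otherwise. Summing geometric series over each of the $n$ periods gives $\sum_{i=1}^Nm_i\leq10n/3$ and $\sum_{i=1}^N\theta_i\leq10n/3$.

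Let $\Delta^\star=\bar Ex$, and put $\varphi_i=(\xi_{i-1}-\xi_i)/\theta_i$ and $\varphi_{N+1}=0$. The optimality conditions are $\xi_0+\varphi_1=1$ and
\[
\varphi_i=\varphi_{i+1}+m_i\xi_i,\qquad\xi_{i-1}=\xi_i+\theta_i\varphi_i,\qquad i=1,\dots,N.
\]
By backward induction, $\xi_0,\dots,\xi_N$ and $\varphi_1,\dots,\varphi_N$ are positive multiples of $\xi_N$, so they are all positive. Moreover
\[
\xi_{i-1}+\varphi_i\leq(1+\theta_i)(1+m_i)(\xi_i+\varphi_{i+1}).
\]
Multiplying these inequalities gives $1\leq\exp(7n)\xi_N$. On the other hand, $\|\Delta^\star\|_H^2=-g^T\Delta^\star=\xi_0\leq1$. If $\Delta$ vanishes at agent $N$, then $H\succeq I$ gives
\[
\|\Delta-\Delta^\star\|_H\geq x_N=\xi_N\geq\exp(-7n)\|\Delta^\star\|_H,
\]
which completes the proof.\qed

\end{document}
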